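# Gaussian Summation with Relative Error in Near-Linear Time at Every Consistent Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that evaluates a sum of $N$ Gaussians of bandwidth $h$ at $M$ points of the unit cube, each to relative error $\epsilon$, in time $\widetilde O(N+M+h^{-D})$ for every fixed dimension $D$. The points and positive weights are arbitrary, and the sums may be arbitrarily small. The time is near-linear whenever $Nh^D\ge1$, which includes every bandwidth at which kernel density estimation is consistent. The dual-tree rule of Lee and Gray gives the same error guarantee without a bound on the work. The best worst-case bound we know for $N=M=n$ is $\widetilde O(n^{2-2/(\lceil D/2\rceil+1)})$. Our algorithm also answers queries one at a time, in polylogarithmic time each, from a structure whose size $\widetilde O(h^{-D})$ has the optimal exponent.

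## 1 Gaussian Summation with Relative Error

Kernel density estimation, kernel regression and softmax attention all reduce to sums of the form
$$G(x_q)=\sum_{r=1}^N w_rK(\|x_q-x_r\|),\qquad K(\delta)=e^{-\delta^2/2h^2}.$$
The $N$ *reference points* $x_r$ and the $M$ *query points* $x_q$ lie in $[0,1]^D$, the weights $w_r>0$ have total $W$, and $h$ is the *bandwidth*. Following (Lee & Gray, 2006), we ask for estimates with
$$|\widetilde G(x_q)-G(x_q)|\le\epsilon\,G(x_q)\quad\text{for every query }x_q.\tag{1}$$
A density estimate is consistent only if $Nh^D\to\infty$, and the classical optimal bandwidth is of order $N^{-1/(D+4)}$ (Silverman, 1986). Our main concern is therefore the range $h\ge N^{-1/D}$.

**Methods that need a large sum.** The Fast Gauss Transform (Greengard & Strain, 1991) reaches absolute error $\tau W$ at a cost of $\log^{O(D)}(1/\tau)$ per point. This gives (1) cheaply when the weights are equal and each query is itself a reference point, since then $G\ge W/N$. For held-out queries or uneven weights, $G$ can be as small as $We^{-D/2h^2}$, and the cost per point becomes $h^{-\Omega(D)}$. Hashing methods (Charikar & Siminelakis, 2017; Charikar et al., 2020) suit high dimensions, but their cost is polynomial in $W/G$ and $1/\epsilon$.

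**Dual-tree error control.** Theorem 2 of (Lee & Gray, 2006) secures (1) by accepting an approximation to a reference node of weight $W_R$ when its error is at most $\epsilon W_R/W$ times a lower bound on $G$. It does not bound the resulting work. For a query at distance $\delta$ from the data, the allowance is at most $\epsilon W_Re^{-\delta^2/2h^2}$, while the truncation bounds of that paper decay only like $e^{-\delta^2/4h^2}$. Later running time analyses of dual-tree methods (Ram et al., 2009) depend on expansion constants of the data.

**Worst-case bounds.** For softmax attention, (Gupta et al., 2025) keep the terms whose exponents lie within a logarithmic window of the largest, and sum them by polynomial approximation and range searching. (Huang & Chen, 2026) improved the time to that of the best known algorithms for maximum inner product search. Their shifted-kernel product in dimension $D+1$ gives (1) in expected time $\widetilde O((NM)^{k/(k+1)}+N+M)$, where $k=\lceil D/2\rceil$. This holds at all bandwidths, but for $N=M$ it is near-linear only when $D\le2$.

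**Convex approximation and polynomial evaluation.** Replacing the sum by its largest term gives a problem of polytope approximation. There (Arya et al., 2017) obtain, in our parameters, preprocessing time $O(N\log(1/h)+h^{-D-\alpha})$ for any fixed $\alpha>0$. They use a hierarchy of Macbeath regions, descended from the economic cap coverings of (Ewald et al., 1970; Bárány & Larman, 1988). We borrow the idea of a hierarchy of caps from this work.

One of our two passes evaluates a $D$-variate polynomial with positive coefficients to relative error. In one variable this can be done with Newton polygons (Imbach & Moroz, 2023). The multivariate algorithm of (Ghosh et al., 2023) controls absolute error, so here it would need about $h^{-2}$ bits per number, and all queries in advance.

**This paper.** Theorem 1 achieves (1) with preprocessing time $\widetilde O(N+h^{-D})$ and worst-case query time $O(\log(2/h)+\log^D(1/\epsilon))$. For $N=M=n$ and $h\ge n^{-1/D}$, the total times compare as follows, up to logarithmic factors.

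| | $D=3$ | $D=5$ | $D=7$ | $D=10$ | $D=16$ |
|---|---|---|---|---|---|
| (Huang & Chen, 2026) | $n^{4/3}$ | $n^{3/2}$ | $n^{8/5}$ | $n^{5/3}$ | $n^{16/9}$ |
| Theorem 1 | $n$ | $n$ | $n$ | $n$ | $n$ |

The improvement continues at smaller bandwidths, until $h^{-D}$ reaches the bound in the first row. The method routes every interaction through a lattice of about $h^{-D}$ points. Its main new ingredient is a covering lemma for lattice caps (Lemma 4), which has a linear-time algorithm.

Throughout, $0<h\le1$ and $0<\epsilon\le1/2$; a larger $h$ reduces to $h=1$ by scaling. We count operations on real numbers, including $\exp$, $\ln$ and rounding. The notation $O(\cdot)$ hides a factor of at most $(2D)^{CD}$ with $C$ absolute, and $\widetilde O(\cdot)$ hides powers of $\log(NM/\epsilon h)$ for fixed $D$. We write $1\pm\delta$ for a number in $[1-\delta,1+\delta]$ and use multi-index notation.

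## 2 Lattice and $O(D^p)$ Expansions

A Gaussian is the convolution of two narrower ones. This fact underlies positive random features (Scetbon & Cuturi, 2020; Choromanski et al., 2021). We discretize the convolution on a lattice, as in Gaussian gridding (Dutt & Rokhlin, 1993). Set
$$t=\Big\lceil\ln\frac{48D}{\epsilon}\Big\rceil,\qquad s=h\sqrt{\frac{\pi}{2t}},\qquad a(x)=\frac{2s}{h^2}\,x,\qquad\Gamma=\{-t,\dots,\lceil1/s\rceil+t\}^D.$$
The box $\Gamma$ has $m^D$ points, where $1/s\le m\le\sqrt t/h+3t\le4t/h$.

**Lemma 1.** Lattice expansion: *For all $x,x'\in[0,1]^D$,*
$$t^{-D/2}e^{-(\|x\|^2+\|x'\|^2)/h^2}\sum_{z\in\Gamma}e^{(a(x)+a(x'))\cdot z-\pi\|z\|^2/t}=(1\pm\epsilon/4)\,K(\|x-x'\|).$$

*Proof.* Let $u=(x+x')/2s\in[0,1/s]^D$. Since $\pi/t=2s^2/h^2$, completing the square turns the left side into
$$K(\|x-x'\|)\prod_{d=1}^D\Big(t^{-1/2}\sum_{k=-t}^{\lceil1/s\rceil+t}e^{-\pi(k-u_d)^2/t}\Big).$$
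If $k$ ranged over $\mathbb Z$, Poisson summation would make the $d$-th factor equal to $\sum_{j\in\mathbb Z}e^{-\pi tj^2}e^{2\pi iju_d}$, which is within $3e^{-t}$ of $1$. The missing values of $k$ contribute at most $2\sum_{j\ge1}e^{-\pi(t+j)^2/t}\le3e^{-t}$. So each factor is $1\pm\epsilon/(8D)$, and the product is $1\pm\epsilon/4$. □

Our Taylor expansions use coordinates fitted to a set of lattice points. These come from the barycentric spanners of (Awerbuch & Kleinberg, 2008), whose construction we recall.

**Lemma 2.** Frames: *Given a finite nonempty $X\subset\mathbb R^D$, one can find in time $O(|X|)$ points $v_0,\dots,v_D\in X$, not necessarily distinct, and an affine map $\xi:\mathbb R^D\to\mathbb R^D$ such that every $z\in X$ satisfies $z=v_0+\sum_{k=1}^D\xi_k(z)(v_k-v_0)$ and $\|\xi(z)\|_\infty\le2$.*

*Proof.* Choose any $v_0\in X$, and let $d$ be the affine dimension of $X$. For $k=1,\dots,d$, let $v_k\in X$ be farthest from the affine hull of $v_0,\dots,v_{k-1}$, at distance $\delta_k$. In the resulting Gram–Schmidt basis, the $k$-th coordinate of any $z-v_0$ with $z\in X$ has absolute value at most $\delta_k$. Any $d$ such vectors thus have determinant at most $d!\prod_k\delta_k$ in absolute value, and the chosen ones have determinant $\prod_k\delta_k$.

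While some $z\in X$ has $|\xi_k(z)|>2$ in the current basis, replace $v_k$ by $z$. This more than doubles the absolute determinant, so it happens at most $\log_2d!$ times. Finally, set $v_k=v_0$ and $\xi_k=0$ for $k>d$, and extend $\xi$ affinely to $\mathbb R^D$. □

We call $v_0,\dots,v_D$ the *frame* of $X$ and put $\beta=2D+1$. For an affine function $\ell$, let $y(\ell)\in\mathbb R^D$ have coordinates $\ell(v_k)-\ell(v_0)$. Then for $z\in X$,
$$\ell(z)=\ell(v_0)+y(\ell)\cdot\xi(z),\qquad|\ell(z)|\le\beta\sum_{k=0}^D|\ell(v_k)|.\tag{2}$$

We truncate by total degree, as in the $O(D^p)$ expansions of (Yang et al., 2003; Lee & Gray, 2006). Let $p$ be the least integer with $p!\ge22/\epsilon$. It does not depend on $N$, $h$ or $D$. The expansion has $\binom{D+p-1}{D}\le p^D$ terms.

**Lemma 3.** Taylor expansion: *If $\|\xi\|_\infty\le2$ and $\|y-\bar y\|_\infty\le1/\beta$, then*
$$e^{\bar y\cdot\xi}\sum_{|\alpha|<p}\frac{(y-\bar y)^\alpha\xi^\alpha}{\alpha!}=(1\pm\epsilon/8)\,e^{y\cdot\xi}.$$

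*Proof.* Let $u=(y-\bar y)\cdot\xi$, so $|u|\le1$. By the multinomial theorem the sum equals $\sum_{k<p}u^k/k!$. It differs from $e^u$ by $e^{\theta u}u^p/p!$ for some $\theta\in(0,1)$, a relative error of at most $e/p!\le\epsilon/8$. □

## 3 The Merge Operator

Lemma 1 splits the summation into a pass from the references to $\Gamma$ and a pass from $\Gamma$ to the queries. In either pass, a single point may interact significantly with most of $\Gamma$. The operator in this section lets points share lists of lattice points, with total list length $O(|\Gamma|)$. Fix the constants
$$c=4D+6,\qquad\kappa=14\beta^2c,\qquad b=1+(D+1)(\kappa+1).$$

Let a table $\psi:\Gamma\to\mathbb R$ and a number $\tau>0$ be given. A *candidate* is a pair of sets $\emptyset\ne S\subseteq P\subseteq\Gamma$, given as lists, for which some affine $g$ satisfies
$$|\psi-g|\le\tau\ \text{ on }S,\qquad|\psi-g|\le\kappa\tau\ \text{ on }P.$$
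The candidate is *genuine* if, for some affine $\ell$, the function $\gamma=\psi-\ell$ satisfies
$$\gamma\ge0\text{ on }\Gamma,\qquad\gamma\le2\tau\text{ on }S,\qquad\gamma\le2\kappa\tau\text{ on }P,\qquad\gamma>\kappa\tau/2\text{ on }\Gamma\setminus P.\tag{3}$$
The operator is not told which candidates are genuine.

A candidate has one *bag* for each $z\in P$. This is the multiset of $b$ points consisting of $z$, one copy of the frame of $P$, and $\kappa$ copies of the frame of $S$. For a function $f$, write $f[Z]$ for its sum over a bag $Z$. The *location* of $Z$ is the vector sum of its points, and its *height* is $\psi[Z]$. Put $E=c\kappa\tau$. The operator is shown in Figure 1.

```
Merge(ψ, τ, candidates (S_i, P_i))
  at each location, record the least height of a bag located there
  discard every candidate that has a bag whose height exceeds
    the record at its location by more than E
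  for each remaining i, in order of nonincreasing |P_i|
    if no bag of i has an owned location
      i leads a new group and owns the locations of all its bags
    else
      i joins the group of the owner of one such location
  for each group, with leader j
    L = union of S_i over all members i, including j
    if |L| ≤ |P_j|, output L and assign it to every member
```

Figure 1: Merging candidates whose bags have a common location.

**Lemma 4.** Merge operator: *The procedure in Figure 1 runs in time $O(|\Gamma|+\sum_i|P_i|)$ and outputs nonempty lists of total length at most $b^D|\Gamma|$. Every genuine candidate $i$ is assigned a list $L$ with $S_i\subseteq L\subseteq P_i$.*

*Proof.* All locations lie in an integer box with at most $b^D|\Gamma|$ points, so records and owners fit in arrays of that size. Once the frames of a candidate are known, each of its locations and heights costs $O(1)$. Counting sort orders the candidates, and a marker array on $\Gamma$ forms the unions. This gives the time bound.

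The locations owned by a leader $j$ form a translate of $P_j$, and different leaders own disjoint sets. Hence the sum of $|P_j|$ over all leaders is at most $b^D|\Gamma|$, which bounds the output.

Now let $i$ be genuine, with $\gamma=\psi-\ell$ as in (3). Every bag $Z$ of $i$ satisfies
$$\gamma[Z]\le(D+2)\,2\kappa\tau+(D+1)\kappa\cdot2\tau=E.$$
If any two bags $Z,Z'$ have the same location, then $\ell[Z]=\ell[Z']$, because $\ell$ is affine and both bags have $b$ points. Therefore
$$\gamma[Z]-\gamma[Z']=\psi[Z]-\psi[Z'].\tag{4}$$
Since $\gamma\ge0$, no bag of $i$ exceeds the record at its location by more than $E$, so $i$ is not discarded. Also, two bags of remaining candidates at the same location differ in height by at most $E$. By (4), their $\gamma$-sums differ by at most $E$.

We need one more inequality. Suppose $X\subseteq\Gamma$ has frame $v_0,\dots,v_D$, and $|\psi-g|\le\sigma$ on $X$ for an affine $g$. The affine function $g-\ell$ is within $\sigma$ of $\gamma$ on $X$, so (2) gives
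$$\max_X\gamma\le\beta\sum_{k=0}^D(\gamma(v_k)+\sigma)+\sigma\le\beta\Big(\sum_{k=0}^D\gamma(v_k)+c\sigma\Big).\tag{5}$$

Let $j$ lead the group of $i$, possibly with $j=i$. Some bag of $j$ shares a location with a bag of $i$, so its $\gamma$-sum is at most $2E$. That bag contains the frame of $P_j$. Applying (5) with $\sigma=\kappa\tau$ gives $\gamma\le3\beta E$ on $P_j$. Two bags of $j$ differ in only one point, so every bag of $j$ has $\gamma$-sum at most $2E+3\beta E$.

Let $i'$ be any member of the group. One of its bags shares a location with a bag of $j$, and so has $\gamma$-sum at most $3E+3\beta E\le6\beta E$. This bag contains $\kappa$ copies of the frame of $S_{i'}$. The sum of $\gamma$ over that frame is therefore at most $6\beta E/\kappa=6\beta c\tau$. Applying (5) with $\sigma=\tau$ gives
$$\max_{S_{i'}}\gamma\le7\beta^2c\tau=\kappa\tau/2.$$
By (3), $S_{i'}\subseteq P_i$. Thus the union $L$ of the group satisfies $S_i\subseteq L\subseteq P_i$. Finally, $j$ was processed no later than $i$, so $|L|\le|P_i|\le|P_j|$, and $L$ is output. □

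## 4 Hierarchies of Caps

Let $\phi:\Gamma\to\mathbb R$. An affine function $\ell$ with $\ell\le\phi$ on $\Gamma$ has the *cap*
$$C_\ell(\rho)=\{z\in\Gamma:\phi(z)-\ell(z)\le\rho\}.$$
Each pass has its own family of such functions.

- **Case R (references).** Affine functions $\ell_1,\dots,\ell_N$ are given, and $\phi=\max_r\ell_r$. No table of $\phi$ is available.
- **Case Q (queries).** A table of $\phi$ is given. For each slope $a$ in a possibly infinite set $\Omega$, the family contains $\ell_a(z)=a\cdot z+\min_{z'\in\Gamma}(\phi(z')-a\cdot z')$. Its constant term is never computed.

In both cases we assume a known number $T$ that bounds the *oscillation* (maximum minus minimum on $\Gamma$) of $\phi-\ell$ for every member $\ell$.

A *$\rho$-cover* consists of nonempty lists $L\subseteq\Gamma$, called *nodes*, of total length at most $b^D|\Gamma|$, each stored with a frame. Every member of the family is assigned to at most one node. An unassigned member must have $C_\ell(\rho)=\emptyset$, and a member assigned to $L$ must satisfy
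$$C_\ell(\rho)\subseteq L\subseteq C_\ell(8\kappa\rho).\tag{6}$$
In Case Q all caps are nonempty, so all members are assigned.

We divide the members of a node into *cells of mesh $\eta$* by rounding each coordinate of $y(\ell)$ down to a multiple of $\eta$. The rounded vector is written $\bar y$. By (6),
$$|y_k(\ell)-(\phi(v_k)-\phi(v_0))|\le8\kappa\rho,\tag{7}$$
so a node has at most $(16\kappa\rho/\eta+2)^D$ cells.

In Case R we create the occupied cells, using an array centered on any one member. In Case Q we create every cell that (7) permits, whether or not it has members. There $y_k(\ell_a)=a\cdot(v_k-v_0)$, so the cell of $a$ within its node is found in $O(1)$ time.

The first lemma passes from one scale to the next.

**Lemma 5.** Refinement: *A $\rho$-cover can be turned into a $\rho/(4\kappa)$-cover in time $O(N+|\Gamma|)$ in Case R and $O(|\Gamma|)$ in Case Q. In Case Q, the new node of $\ell_a$ is found from $a$ and its old node in $O(1)$ time.*

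*Proof.* Let $\tau=\rho/\kappa$ and use cells of mesh $\eta=\tau/(8\beta)$. In Case R, split each cell further by rounding $\ell(v_0)$ down to a multiple of $\eta$. By (6), $\ell(v_0)$ ranges over an interval of length $8\kappa\rho$. So in both cases each node has $O(1)$ cells.

To a cell of a node $L$, attach the affine function $g(z)=g_0+\bar y\cdot\xi(z)$. In Case R, $g_0$ is the rounded value of $\ell(v_0)$. In Case Q, $g_0=\min_{z\in L}(\phi(z)-\bar y\cdot\xi(z))$. For a member $\ell$ of the cell and $z\in L$, (2) gives
$$|\ell(z)-\ell(v_0)-\bar y\cdot\xi(z)|\le2D\eta\le\tau/8.$$
We also have $|g_0-\ell(v_0)|\le\tau/8$. This is immediate in Case R. In Case Q it follows from the last display and $\min_L(\phi-\ell)=0$. Hence
$$|g-\ell|\le\tau/4\quad\text{on }L.\tag{8}$$

Next we compute a table $\psi$ with $\phi\le\psi\le\phi+\tau/2$. In Case Q take $\psi=\phi$. In Case R let $\psi(z)$ be $\tau/4$ plus the largest $g(z)$ over the occupied cells of all nodes containing $z$. The upper bound follows from (8) and $\ell\le\phi$. For the lower bound, a function $\ell_r$ attaining $\phi(z)$ has $z$ in its cap. It is therefore assigned to a node containing $z$, and (8) applies.

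For each cell, form
$$S=\{z\in L:|\psi(z)-g(z)|\le\tau\},\qquad P=\{z\in L:|\psi(z)-g(z)|\le\kappa\tau\}.$$
Run Merge on the pairs with $S\ne\emptyset$. Its output lists are the new nodes, and each cell stores a pointer to the list assigned to it, if any. Every old list is scanned $O(1)$ times, so the time bounds follow from Lemma 4.

It remains to check the cover property. Let $\ell$ be a member of a cell and put $\gamma=\psi-\ell\ge\phi-\ell\ge0$. If $z\in C_\ell(\tau/4)$, then $z\in L$ and
$$|\psi(z)-g(z)|\le\tau/2+\tau/4+\tau/4=\tau.$$
So $C_\ell(\tau/4)\subseteq S$. If $S$ is empty, $\ell$ may be left unassigned, as may all members that were already unassigned.

Suppose $S$ is nonempty. By (8), $\gamma\le2\tau$ on $S$, $\gamma\le2\kappa\tau$ on $P$, and $\gamma>\kappa\tau-\tau/4$ on $L\setminus P$. By (6), $\gamma>\rho=\kappa\tau$ outside $L$. Thus (3) holds and the candidate is genuine. Lemma 4 assigns it a list $L'$ with
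$$C_\ell(\tau/4)\subseteq S\subseteq L'\subseteq P\subseteq C_\ell(2\kappa\tau).$$
This is (6) at the scale $\tau/4=\rho/(4\kappa)$. □

The output bound of Lemma 4 does not depend on the size of its input, so repeated refinement causes no growth in the total list length.

**Lemma 6.** Hierarchy: *Let $\rho>0$ and $J=1+\ln(1+T/\rho)$. A $\rho$-cover can be built in time $O((N+|\Gamma|)J)$ in Case R and $O(|\Gamma|J)$ in Case Q. In Case Q, the node of any $a\in\Omega$ is then found in time $O(J)$.*

*Proof.* Let $j\ge0$ be the least integer with $\rho_0=(4\kappa)^j\rho\ge T$, so $j\le J$. We build a $\rho_0$-cover whose only node is $\Gamma$.

In Case Q, assign every member to it. This is valid because $\phi-\ell\le T$ on $\Gamma$.

In Case R, compute $\phi(z_0)$ at one point $z_0\in\Gamma$, and assign the members with $\phi(z_0)-\ell(z_0)\le2\rho_0$. These satisfy $\phi-\ell\le3\rho_0$ everywhere, and the others satisfy $\phi-\ell>\rho_0$ everywhere.

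Now apply Lemma 5 $j$ times, keeping the frames and cell pointers of all levels in Case Q. □

## 5 Error Bounds for the Two Passes

Each pass drops the terms outside its cover and expands the remaining terms by Lemma 3. The first lemma treats the pass from the references to the lattice.

**Lemma 7.** Reference pass: *In Case R, let $U(z)=\sum_re^{\ell_r(z)}$ and $\rho=\ln(8N/\epsilon)$, with $J$ as in Lemma 6. Values $\widetilde U(z)=(1\pm\epsilon/4)U(z)$ for all $z\in\Gamma$ can be computed in time*
$$O\big(N(J+p^D)+|\Gamma|(J+p^D\rho^D)\big).$$

*Proof.* Build a $\rho$-cover and use cells of mesh $1/\beta$. Each node has $O(\rho^D)$ of them. For each occupied cell, accumulate the moments
$$A_\alpha=\frac1{\alpha!}\sum_{r\text{ in the cell}}e^{\ell_r(v_0)}\,(y(\ell_r)-\bar y)^\alpha,\qquad|\alpha|<p.$$
Then add $e^{\bar y\cdot\xi(z)}\sum_{|\alpha|<p}A_\alpha\xi(z)^\alpha$ to $\widetilde U(z)$, initially zero, for each $z$ in the node of that cell. This takes the stated time.

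Fix $z$. By (2) and Lemma 3, a reference whose node contains $z$ contributes $(1\pm\epsilon/8)e^{\ell_r(z)}$, exactly once. Any other reference has $z\notin C_{\ell_r}(\rho)$, so
$$e^{\ell_r(z)}<e^{\phi(z)-\rho}\le\frac{\epsilon}{8N}\,U(z).$$
The omitted terms total at most $\epsilon U(z)/8$. □

The second lemma treats the pass from the lattice to the queries.

**Lemma 8.** Query pass: *In Case Q, let $V(a)=\sum_{z\in\Gamma}e^{a\cdot z-\phi(z)}$ and $\rho=\ln(8|\Gamma|/\epsilon)$, with $J$ as in Lemma 6. In time and space $O(|\Gamma|(J+p^D\rho^D))$ one can build a structure that returns $\widetilde V(a)=(1\pm\epsilon/4)V(a)$ for any $a\in\Omega$ in time $O(J+p^D)$.*

*Proof.* Build a $\rho$-cover and use cells of mesh $1/\beta$. For each of the $O(\rho^D)$ cells of each node $L$, store the local coefficients
$$B_\alpha=\frac1{\alpha!}\sum_{z\in L}e^{\bar y\cdot\xi(z)-\phi(z)}\,\xi(z)^\alpha,\qquad|\alpha|<p.$$
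Given $a$, find its node $L$ and its cell, and return
$$\widetilde V(a)=e^{a\cdot v_0}\sum_{|\alpha|<p}B_\alpha\,(y(\ell_a)-\bar y)^\alpha.$$
On $L$ we have $a\cdot z=a\cdot v_0+y(\ell_a)\cdot\xi(z)$. So Lemma 3 shows that each term of $V(a)$ with $z\in L$ is reproduced within a factor $1\pm\epsilon/8$.

If $z\notin L$, then $\phi(z)-\ell_a(z)>\rho$. By the definition of $\ell_a$, the term of $z$ is less than $e^{-\rho}$ times the largest term. These terms total at most $|\Gamma|e^{-\rho}V(a)=\epsilon V(a)/8$. □

## 6 New Algorithm and Guarantee

Figure 2 combines the two passes.

```
Build(references, h, ε)
  ℓ_r(z) = a(x_r)·z + ln w_r − ‖x_r‖²/h²     for each r
  compute Ũ on Γ by Lemma 7
  φ(z) = π‖z‖²/t − ln Ũ(z)                   for each z in Γ
  build the structure of Lemma 8 for φ and Ω = a([0,1]^D)

Query(x_q)
  return t^(−D/2) · exp(−‖x_q‖²/h²) · Ṽ(a(x_q))
```

Figure 2: Gaussian summation through the lattice.

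**Theorem 1.** *Let $x_1,\dots,x_N\in[0,1]^D$ have arbitrary positive weights, let $0<h\le1$ and $0<\epsilon\le1/2$, and let $p$ be the least integer with $p!\ge22/\epsilon$. The deterministic procedure Build runs in time*
$$O\Big(N\big(\ln\tfrac2h+p^D\big)+h^{-D}\ln^{3D}\tfrac{8N}{\epsilon h}\Big)$$
*and produces a structure of size $O\big(h^{-D}\ln^{3D}\tfrac8{\epsilon h}\big)$. For every $x_q\in[0,1]^D$, Query takes time $O(\ln\tfrac2h+p^D)$ and returns $\widetilde G(x_q)$ with $|\widetilde G(x_q)-G(x_q)|\le\epsilon G(x_q)$.*

*Proof.* We first find the oscillation bound $T$. Let $T_0=\pi Dm^2/t$. Each coordinate of $a(x)$ lies between $0$ and $2s/h^2=\pi/(ts)\le\pi m/t$. So $a(x)\cdot z$ has oscillation at most $T_0$ on $\Gamma$. The same bound follows for each $\ell_r$, for $\max_r\ell_r$ and for $\ln U$, and it also holds for $\pi\|z\|^2/t$. The oscillation of $\ln\widetilde U$ is at most $T_0+1$. Thus $T=3T_0+1$ serves in both passes.

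Both passes have $\rho\ge\ln(8/\epsilon)$, and $m^2/t\le2/h^2+18t$. Hence $T/\rho$ is at most $h^{-2}$ times a polynomial in $D$, and $J=O(\ln(2/h))$.

Up to factors polynomial in $D$, the numbers $t$, $p$ and the $\rho$ of Lemma 8 are at most $\ln(8/\epsilon h)$. The $\rho$ of Lemma 7 is at most $\ln(8N/\epsilon h)$. Since $|\Gamma|\le(4t/h)^D$, the time and space bounds follow from Lemmas 7 and 8.

For the error, apply Lemma 1 to $x_q$ and $x_r$, multiply by $w_r$, and sum over $r$:
$$t^{-D/2}e^{-\|x_q\|^2/h^2}\sum_{z\in\Gamma}U(z)\,e^{a(x_q)\cdot z-\pi\|z\|^2/t}=(1\pm\epsilon/4)\,G(x_q).$$
All terms are positive. Replacing $U$ by $\widetilde U$ therefore changes the sum by a factor $1\pm\epsilon/4$, and turns it into $V(a(x_q))$. Replacing $V$ by $\widetilde V$ costs one more such factor. The product of the three factors lies in $[1-\epsilon,1+\epsilon]$. □

In particular, $M$ queries take total time $\widetilde O(N+M+h^{-D})$. The dimension may also grow. If $N=M=n$, $h\ge n^{-1/D}$ and $1/\epsilon$ is polynomial in $n$, the total time is $n^{1+o(1)}$ for every $D=o(\log n/\log\log n)$.

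The exponent of $h$ in the size of the structure cannot be lowered.

**Proposition 1.** *Fix $D$. Any summary from which (1) can be met at all points of $[0,1]^D$ needs $\Omega(h^{-D})$ bits as $h\to0$, even for $\epsilon=1/2$, unit weights and $N=O(h^{-D})$.*

*Proof.* Choose $\theta=\theta(D)$ with $\sum_{z\in\mathbb Z^D\setminus\{0\}}e^{-\theta^2\|z\|^2/2}<1/3$. Let $Y=\theta h\mathbb Z^D\cap[0,1]^D$, and take any nonempty $X\subseteq Y$ as the reference set. Then $G\ge1$ on $X$ and $G<1/3$ on $Y\setminus X$. So $X=\{x\in Y:\widetilde G(x)\ge1/2\}$, and the $2^{|Y|}-1$ choices of $X$ need different summaries. Finally, $|Y|\ge(\theta h)^{-D}$. □

## 7 Consequences and Conclusions

In this section $D$ is fixed. Bandwidth selection, the motivating task of (Lee & Gray, 2006), calls for sums at many values of $h$. When the weights are polynomially comparable, one structure serves a whole interval of bandwidths at polylogarithmic extra cost. Interpolation in the scale parameter is also used by (Huang & Chen, 2026).

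**Corollary 1.** *Let $\omega=W/\min_rw_r$ and $0<h_0\le1$. After preprocessing in time $(N+h_0^{-D})\,\mathrm{polylog}(\omega/\epsilon h_0)$, any query $(x_q,h)\in[0,1]^D\times[h_0,1]$ can be answered with guarantee (1) in time $\mathrm{polylog}(\omega/\epsilon h_0)$.*

*Proof.* Normalize $W=1$, and write $G_\sigma$ for the sum at $x_q$ with $\sigma=1/(2h^2)$. Cover the range of $\sigma$ by $O(\ln(2/h_0))$ intervals $[\sigma_0,3\sigma_0]$ with $1/2\le\sigma_0\le1/(2h_0^2)$. On one such interval, write $\sigma=(2+u)\sigma_0$ with $u\in[-1,1]$. Put
$$\nu=\ln(2\omega),\qquad k=\lceil\log_2(8e^{8\nu}/\epsilon)\rceil,\qquad\epsilon'=\frac{\epsilon e^{-8\nu}}{2k+2}.$$
Build the structure of Theorem 1, with tolerance $\epsilon'$, at each Chebyshev point $u_j=\cos(j\pi/k)$, $0\le j\le k$.

Given $x_q$, let $\delta$ be its distance to the nearest reference. The estimate at $u=-1$ gives $\theta=-\ln\widetilde G_{\sigma_0}$. Since $e^{-\sigma_0\delta^2}/\omega\le G_{\sigma_0}\le e^{-\sigma_0\delta^2}$, we have $|\theta-\sigma_0\delta^2|\le\nu$. The entire function
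$$F(u)=e^{(2+u)\theta}G_{(2+u)\sigma_0}=\sum_rw_re^{-(2+u)(\sigma_0\|x_q-x_r\|^2-\theta)}$$
therefore satisfies $|F|\le e^{4\nu}$ on the disc $|u|\le2$, and $F\ge e^{-4\nu}$ on $[-1,1]$.

We use two standard facts (Trefethen, 2013, Theorems 8.2 and 15.2). If a function is analytic and bounded by $H$ inside the Bernstein ellipse of parameter $2$, its interpolant at the $u_j$ has error at most $4H2^{-k}$ on $[-1,1]$. The Lebesgue constant of these points is at most $1+\frac2\pi\ln(k+1)\le k+1$.

That ellipse lies in the disc $|u|\le2$. Interpolating the estimated values of $F(u_j)$ thus gives error at most
$$e^{4\nu}\big(4\cdot2^{-k}+(k+1)\epsilon'\big)\le\epsilon e^{-4\nu}\le\epsilon F(u).$$
Multiplying by $e^{-(2+u)\theta}$ gives (1). The costs follow from Theorem 1 and $N\le\omega$. □

The unit cube can be traded for the density threshold $\mu$ used in the hashing literature. The Fast Gauss Transform spends $\log^{O(D)}(1/\epsilon\mu)$ time per query in this setting. Our query time is doubly logarithmic in $1/\mu$.

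**Corollary 2.** *Let the points lie anywhere in $\mathbb R^D$, let $h>0$ and $0<\mu\le1$, and put $\Lambda=\ln(2/\epsilon\mu)$ and $\lambda=\ln(N\Lambda/\epsilon)$. After preprocessing in time $O(N\Lambda^{D/2}\lambda^{3D})$, any query with $G(x_q)\ge\mu W$ is answered with guarantee (1) in time $O(\ln(2N\Lambda)+p^D)$. A batch of $M$ such queries can be answered in total time $O((N+M)\Lambda^{D/4}\lambda^{3D})$, including preprocessing.*

*Proof.* Tile space by cubes of side $h\sqrt{2\Lambda}$. For a query in a given tile, the references outside the surrounding block of $3^D$ tiles contribute at most $We^{-\Lambda}\le\epsilon G(x_q)/2$.

Rescale each block that contains a reference to the unit cube, and apply Theorem 1 with tolerance $\epsilon/2$. The rescaled bandwidth is $1/(3\sqrt{2\Lambda})$. Each reference lies in $3^D$ blocks, and binary search finds the block of a query. This proves the first claim.

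For a batch, suppose a tile has $M_i$ queries and its block has $N_i$ references. Use the cheaper of exhaustive summation and Theorem 1. Up to a factor $O(\lambda^{3D})$, the cost is
$$N_i+M_i+\min(N_iM_i,\Lambda^{D/2})\le N_i+M_i+\sqrt{N_iM_i}\,\Lambda^{D/4}\le2(N_i+M_i)\Lambda^{D/4}.$$
Summing over the tiles proves the second claim. □

Because Theorem 1 places no restriction on the weights, it also applies to general exponential sums.

**Corollary 3.** *For fixed $d$, let $\Delta\ge1$, $k_r\in[-\Delta,\Delta]^d$ and $w_r>0$. The sums $\sum_rw_re^{u\cdot k_r}$ at $M$ points $u\in[-\Delta,\Delta]^d$ can be computed to relative error $\epsilon$ in time $(N+M+\Delta^d)\,\mathrm{polylog}(N\Delta/\epsilon)$.*

*Proof.* Write $e^{u\cdot k}=e^{\|u\|^2/2}e^{\|k\|^2/2}e^{-\|u-k\|^2/2}$ and absorb the middle factor into the weight. Rescaling to the unit cube gives $h=1/(2\Delta)$. □

This covers softmax attention, which is a ratio of two such sums once the values are shifted to be positive. It also covers estimators with a separate bandwidth $h_r\ge h$ for each reference, in time $\widetilde O(N+M+h^{-D-1})$. For these, take $u=(x_q,\|x_q\|^2)/h$ and $k_r=(h/h_r^2)(x_r,-1/2)$, and absorb $e^{-\|x_r\|^2/2h_r^2}$ into $w_r$.

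In summary, the guarantee (1) can be met in near-linear worst-case time in every fixed dimension, throughout the range $Nh^D\ge1$. The result has three limits. Once $h^{-D}$ exceeds the bound of (Huang & Chen, 2026), their algorithm remains the faster one. Our constants are large, and we report no experiments. Finally, we have counted real operations and have not carried out a rounding analysis. The expansions themselves involve little cancellation: in Lemma 3, the absolute values of the terms sum to at most $e^2$ times the value being approximated.
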